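# The Cost of Over-Parameterized Distribution Families in Optimization under Performative Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider performative prediction in which the loss and the distribution family are known, but the $C^3$ mapping from $n$ model parameters to $m$ distribution parameters is not. Existing guarantees absorb $m$ into their constants, and for the squared loss these constants grow at least linearly in $m$. We determine the optimal dependence. Up to logarithmic factors, and for $n\gtrsim\log^2(m/\epsilon)$, the minimax sample complexity of finding an $\epsilon$-stationary point is
$$n^2\epsilon^{-9/2}+n\sqrt m\,\epsilon^{-11/4}.$$
Thus additional distribution parameters are free up to $m\approx n^2\epsilon^{-7/2}$ and no further. For large $m$, the entire optimization takes fewer samples than estimating the distribution under a single deployment. The upper bound uses a multiscale estimator of the performative gradient. The lower bound holds for all adaptive algorithms, already for Gaussian data and the squared loss.

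## 1 Introduction

Many decisions alter the data on which they are later judged. Performative prediction [1] describes this effect through the problem
$$\underset{\theta\in\Theta}{\text{minimize}}\quad \mathcal L(\theta):=\mathbb E_{z\sim\mathcal D_{\beta(\theta)}}[\ell(z;\theta)].\tag{1}$$
Hamaguchi, Hikima, Sawada and Takeda [2] study (1) when the loss $\ell$ and the family $\{\mathcal D_\beta\}$ are known and $\beta:\mathbb R^n\to\mathbb R^m$ is an unknown $C^3$ mapping. Their method, DSA-PGM, estimates $\beta$ and its Jacobian at every iteration.

The dimension $m$ can be far larger than $n$. For example, a utility may set $n$ tariffs and observe how $m$ meters deviate from their targets. A simple model is
$$z\sim\mathcal N(\beta(\theta),I_m),\qquad \ell(z;\theta)=\|z\|^2,\qquad \sup_{\theta\in\mathbb R^n}\|D^k\beta(\theta)\|\le1\quad(0\le k\le3).\tag{2}$$
Every coordinate contributes noise, while the total response stays bounded. We call this regime over-parameterized.

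**Research Question.** The conclusion of [2] notes that estimating $\beta$ may be wasteful in over-parameterized settings. Indeed, in (2) the loss variance, the trace of the Fisher information and the estimation variance are each of order $m$. The guarantee of [2] contains their product to the power $3/2$. Derivative-free optimization (DFO) avoids estimating $\beta$, but it still pays for the loss variance. This leads to the following question.

*How many distribution parameters can be left unknown at no cost in samples, and what does it cost to have more?*

| Method | Observes | Sample complexity for (2) |
|---|---|---|
| DSA-PGM, sphere smoothing [2] | data | guarantee of at least $m^{9/2}n^2\epsilon^{-5}$ |
| DFO [3] | loss values | $O(mn^2\epsilon^{-5})$ |
| ZO-O2NC [4] | loss values | $O(mn^2\epsilon^{-9/2})$ |
| **Proposed** (Theorem 1) | data | $\tilde O(n^2\epsilon^{-9/2}+n\sqrt m\,\epsilon^{-11/4})$ |
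| **Any algorithm** (Theorem 2) | data | $\tilde\Omega(n^2\epsilon^{-9/2}+n\sqrt m\,\epsilon^{-11/4})$ |
| **Any algorithm** (Theorem 3) | loss values | $\tilde\Omega(mn^2\epsilon^{-9/2})$ |

*Table 1: Bounds with the dependence on $m$ made explicit. The results of [3, 4] are for unconstrained problems.*

**Our Contributions.**

1. We give an algorithm with sample complexity $\tilde O(n^2\epsilon^{-9/2}+n\sqrt m\,\epsilon^{-11/4})$. It allows convex constraints and does not need $\mathcal L$ to have a Lipschitz Hessian.
2. We prove a lower bound that matches in $n$, $m$ and $\epsilon$ simultaneously. The threshold is therefore $m^*:=n^2\epsilon^{-7/2}$.
3. We show that, for (2), access to the data saves a factor $\min\{m,\sqrt{mm^*}\}$ over the best method that sees only loss values. The two approaches have equal rates in the comparison of [2].

**Related Work.** Liu, Wan, Ye and Lui [4] obtained the rate $\sigma^2n^2\epsilon^{-9/2}$ for Hessian-Lipschitz objectives with loss variance $\sigma^2$. The exponent $9/2$ is theirs, and our contribution is the dependence on $m$. Recent methods that exploit a known loss [5, 6] estimate the effect of the distribution shift from loss values, so their bounds also scale with the loss variance. The zeroth-order lower bounds of [7, 8] concern scalar observations and have no counterpart of $m$.

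The factor $\sqrt m$ is familiar from the estimation of quadratic functionals [9]. Our estimator combines implicit gradient transport [10, 11] with a truncated expansion of a product, an idea from sparse grids [12] and higher-order influence functions [13]. For location families it uses the pathwise form of the performative gradient [14]. Our lower bound adapts the hidden-direction chains of [15]. It bounds mutual information through a logarithmic Sobolev inequality, as in [16].

**Notation.** Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(m/\epsilon)$. Positive constants $c,C$ may change between lines. They depend only on the constant $L$ below in upper bounds, and are absolute in lower bounds.

## 2 Preliminaries

Let $\Theta\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\Theta^+$ be the set of points within distance one of $\Theta$.

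**Unknown Distribution Parameter Mapping.** An algorithm adaptively deploys points $\theta\in\Theta^+$ and receives a fresh sample from $\mathcal D_{\beta(\theta)}$ each time. After at most $N$ samples it returns $\hat\theta\in\Theta$. Our algorithm stays within $O(\epsilon^{1/6})$ of $\Theta$. Our lower bounds allow deployments anywhere in $\mathbb R^n$.

**Structure of Gradient.** Let $J(\theta)\in\mathbb R^{m\times n}$ be the Jacobian of $\beta$. Let $g(\theta)\in\mathbb R^m$ be the gradient of $\beta'\mapsto\mathbb E_{z\sim\mathcal D_{\beta'}}[\ell(z;\theta)]$ at $\beta'=\beta(\theta)$, written $G(\theta;\beta(\theta))$ in [2]. The chain rule gives
$$\nabla\mathcal L=\nabla_1\mathcal L+\nabla_2\mathcal L,\qquad \nabla_1\mathcal L(\theta)=\mathbb E[\nabla_\theta\ell(z;\theta)],\qquad \nabla_2\mathcal L(\theta)=J(\theta)^\top g(\theta).\tag{3}$$
With $\alpha=1/L$, the gradient mapping is
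$$\mathcal G(\theta):=\alpha^{-1}\big(\theta-\operatorname{Proj}_\Theta(\theta-\alpha\nabla\mathcal L(\theta))\big).$$
An output is *$\epsilon$-stationary* if $\mathbb E\|\mathcal G(\hat\theta)\|^2\le\epsilon^2$.

## 3 Proposed Algorithm

The algorithm uses unbiased statistics $\mathsf B(z)$ for $\beta(\theta)$ and $\mathsf G(z;\theta)$ for $g(\theta)$. For a Gaussian location family, these are $z$ and $\nabla_z\ell(z;\theta)$. A *probe* at $x$ with radius $r$ is the matrix
$$P(x,r):=\frac n{2r}\big(\mathsf B(z^+)-\mathsf B(z^-)\big)u^\top,\qquad u\sim\mathrm{Unif}(\mathbb S^{n-1}),\quad z^\pm\sim\mathcal D_{\beta(x\pm ru)}.$$
Given a step length $0<\eta\le2^{-6}$, set
$$T=2\lceil\eta^{-2}\rceil,\qquad b=\big\lceil n^2\eta^{-5/2}\log(m/\eta)+n\sqrt m\,\eta^{-3/4}\big\rceil,\qquad S=\lfloor\tfrac13\log_2(1/\eta)\rfloor .$$
For the scales $i=0,\dots,S$, set
$$r_i=2^{-i}\eta^{1/6},\qquad \gamma_i=\eta/r_i,\qquad \omega_0=1,\qquad \omega_i=r_i^2\quad(i\ge1).$$
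Then $\sqrt\eta\le r_S<2\sqrt\eta$ and $\gamma_i,\omega_i\in[\eta,1]$.

> **Algorithm 1 (Multiscale Performative Gradient Method).** Start from $\theta_0\in\Theta$. For $t=0,\dots,T-1$:
>
> 1. For each scale $i$, use fresh batches of size $b$ to update
> $$\hat J_{t,i}=(1-\gamma_i)\hat J_{t-1,i}+\gamma_i\cdot\big(\text{mean of probes }P(x_{t,i},r_i)\big),\qquad x_{t,i}=\theta_{t-1}+\frac{\theta_t-\theta_{t-1}}{\gamma_i},$$
> $$\hat g_{t,i}=(1-\omega_i)\hat g_{t-1,i}+\omega_i\cdot\big(\text{mean of }\mathsf G(z;\theta_t)\big),\qquad z\sim\mathcal D_{\beta(\theta_t)}.$$
> At $t=0$, instead set both estimates to means of batches of size $b\lceil1/\eta\rceil$, with $x_{0,i}=\theta_0$.
> 2. Form
> $$\widehat{\nabla\mathcal L}_t=\widehat{\nabla_1\mathcal L}_t+\hat J_{t,0}^\top\hat g_{t,0}+\sum_{i=1}^S(\hat J_{t,i}-\hat J_{t,i-1})^\top\hat g_{t,i}.\tag{4}$$
> 3. Set $\hat{\mathcal G}_t=\alpha^{-1}\big(\theta_t-\operatorname{Proj}_\Theta(\theta_t-\alpha\widehat{\nabla\mathcal L}_t)\big)$ and $\theta_{t+1}=\theta_t-\min\{\alpha,\eta/\|\hat{\mathcal G}_t\|\}\,\hat{\mathcal G}_t$.
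>
> Return $\hat\theta$, chosen uniformly among the $T/2$ iterates with the smallest $\|\hat{\mathcal G}_t\|$.

**Estimation of $\nabla_1\mathcal L$.** The estimate $\widehat{\nabla_1\mathcal L}_t$ is the mean of $\nabla_\theta\ell(z;\theta_t)$ over $b$ fresh samples at $\theta_t$.

**Estimation of $\nabla_2\mathcal L$.** Neither $\hat J_{t,i}$ nor $\hat g_{t,i}$ needs to be accurate in norm. Apart from logarithms, $m$ enters only through the product of their two noises, and (4) keeps this product small. A fine-scale Jacobian correction is noisy, but its signal has size only $r_i^2$. It can therefore be paired with a long and somewhat stale average of $g$. Conversely, the freshest estimate of $g$ is paired with the least noisy Jacobian.

**Model Parameter Update.** Each iterate is a convex combination of two points of $\Theta$, and $\|\theta_{t+1}-\theta_t\|\le\eta$. Hence every deployment lies within $2\eta^{1/6}\le1$ of an iterate.

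## 4 Theoretical Analysis

**Assumptions.** We bound derivatives in operator norm and noise in each direction separately, so that no constant conceals a factor of $m$.

**Assumption 1.** The following hold for a known constant $L\ge1$.

1. The mapping $\beta$ is $C^3$, with $\|D^k\beta\|\le L$ on $\Theta^+$ for $k=1,2,3$.
2. On $\Theta$, formula (3) is valid, $\nabla\mathcal L$ and $g$ are $L$-Lipschitz, and $\|g\|\le L$. Also $\mathcal L(\theta_0)-\inf_\Theta\mathcal L\le L$.
3. Let $z\sim\mathcal D_{\beta(\theta)}$. Let $\xi$ be $\mathsf B(z)-\beta(\theta)$ with $\theta\in\Theta^+$, or $\mathsf G(z;\theta)-g(\theta)$ with $\theta\in\Theta$. Then $\mathbb E\xi=0$ and $\mathbb E|a^\top\xi|^k\le k!\,L^k$ for all unit vectors $a$ and integers $k\ge2$. For $\theta\in\Theta$, the total variance of $\nabla_\theta\ell(z;\theta)$ is at most $L^2n$.

For example, take $\mathcal N(\beta,I_m)$ and any loss whose gradient is Lipschitz in $(z,\theta)$, such as the squared or Huber loss. Item 3 then follows from Gaussian concentration for Lipschitz functions. The Lipschitz conditions in item 2 follow from item 1 and the bound on $g$, after enlarging $L$. In particular, model (2) satisfies Assumption 1 with $L=4$.

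**Technical Propositions.** Let $e_t:=\|\widehat{\nabla\mathcal L}_t-\nabla\mathcal L(\theta_t)\|$. The first two propositions are proved in Appendices A and B.

**Proposition 1.** *Under Assumption 1, $\mathbb E e_t^2\le C\eta^2\log^2(1/\eta)$ for every $t<T$.*

**Proposition 2.** *Under Assumption 1, $\mathbb E\|\mathcal G(\hat\theta)\|^2\le64L^2\eta^2+\frac{20}T\sum_{t<T}\mathbb E e_t^2$.*

For the lower bound, let $H$ be a sufficiently large multiple of three, and put
$$h=2^{-H/3},\qquad d=\lfloor n/(2H+1)\rfloor\ge1.$$
Appendix C constructs a compact convex set $\Theta$ and a family of *regular* mappings $\beta$, each with a set of *unfinished* points.

Informally, finishing requires finding $h^{-3}$ hidden vectors in $\mathbb R^d$, one after another. They are grouped into $h^{-2}$ epochs, and in each epoch $\beta$ points along a new hidden direction of $\mathbb R^m$. An epoch costs $d^2h^{-7}$ samples if that direction is known. If it is unknown and $m$ is larger than this, the epoch costs $\sqrt{m\cdot d^2h^{-7}}$.

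**Proposition 3.** *Every regular mapping satisfies (2). There is an absolute constant $C_1$ such that $\|\mathcal G(\theta)\|\ge h^2H^{-C_1}$ at each of its unfinished points $\theta\in\Theta$.*

**Proposition 4.** *Suppose $d\ge C\log(md/h)$. For every randomized algorithm using at most $c(d^2h^{-9}+d\sqrt m\,h^{-11/2})$ samples, there is a regular mapping on which its output is unfinished with probability at least $1/2$. If the algorithm sees only $\|z\|^2$, the same holds with $c\,md^2h^{-9}$ samples.*

These are proved in Appendices C and D.

**Sample Complexity Analysis.**

**Theorem 1.** *Let Assumption 1 hold and $0<\epsilon\le1/2$. With $\eta=c\epsilon/\log(1/\epsilon)$, Algorithm 1 returns an $\epsilon$-stationary point using*
$$\tilde O\big(n^2\epsilon^{-9/2}+n\sqrt m\,\epsilon^{-11/4}\big)$$
*samples.*

*Proof.* Propositions 1 and 2 give $\mathbb E\|\mathcal G(\hat\theta)\|^2\le C\eta^2\log^2(1/\eta)$, which is at most $\epsilon^2$ for small $c$. The number of samples is at most $(3S+4)\,b\,(T+\lceil1/\eta\rceil)$. ∎

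**Theorem 2.** *Let $m\ge1$, $0<\epsilon\le c$ and $n\ge C\log^2(m/\epsilon)$. There is a compact convex $\Theta\subset\mathbb R^n$ with the following property. Any randomized algorithm that returns an $\epsilon$-stationary point on every instance of (2) uses at least*
$$\big(n^2\epsilon^{-9/2}+n\sqrt m\,\epsilon^{-11/4}\big)\big/\log^C(1/\epsilon)$$
*samples.*

*Proof.* Take the largest multiple $H$ of three with $h^2H^{-C_1}\ge2\epsilon$. Then $H\asymp\log(1/\epsilon)$, $h^2\le C\epsilon H^{C_1}$ and $d\asymp n/H$. The condition on $n$ implies the hypothesis of Proposition 4. Within the budget of that proposition, Proposition 3 gives an instance with $\mathbb E\|\mathcal G(\hat\theta)\|^2\ge\frac12(2\epsilon)^2>\epsilon^2$. ∎

The two terms are equal at $m=m^*$. When $m$ exceeds $n^2\epsilon^{-11/2}$ by a sufficiently large polylogarithmic factor, Algorithm 1 uses $o(m)$ samples in total. With so few samples, even a constant mapping $\beta$ in (2) cannot be estimated with vanishing worst-case error.

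## 5 Variant with Loss-Only Feedback

The same instances measure the value of observing the data.

**Theorem 3.** *In the setting of Theorem 2, an algorithm that observes only loss values needs at least $mn^2\epsilon^{-9/2}/\log^C(1/\epsilon)$ samples.*

*Proof.* Repeat the proof of Theorem 2 with the last assertion of Proposition 4. ∎

This bound is also tight up to logarithms. To see this, apply Theorem 1 with the scalar distribution parameter $\|\beta(\theta)\|^2$. Take $\mathsf G=1$, and let $\mathsf B$ be the mean of $m$ observed values of $\|z\|^2-m$. The ratio of the two minimax rates is therefore $\min\{m,\sqrt{mm^*}\}$, up to logarithms.

## 6 Conclusion

Over-parameterization of the distribution family is free up to $m\approx n^2\epsilon^{-7/2}$. Beyond that point, the sample complexity grows as $\sqrt m$.

Some cases remain open. The lower bound requires $n\gtrsim\log^2(m/\epsilon)$, and smaller model dimensions may allow better rates. The algorithm uses perturbations of size up to $\epsilon^{1/6}$, compared with about $\epsilon^{1/2}$ in [2], and we do not know whether this is necessary. Finally, Assumption 1 does not cover every family and loss of [2] with constants independent of $m$.

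## References

[1] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

[2] H. Hamaguchi, Y. Hikima, H. Sawada, A. Takeda. Adaptive gradient-based methods for a broader class of optimization problems under performative prediction. arXiv:2607.26562.

[3] Y. Hikima, A. Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929.

[4] C. Liu, Z. Wan, H. Ye, J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.

[5] E. M. Chayti, A. Mirrokni, M. Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871.

[6] S. Du, M. Xie, R. Dong. Trust-region optimization for performative prediction without response modeling. arXiv:2611.31492.

[7] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

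[8] H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.

[9] D. Donoho, M. Nussbaum. Minimax quadratic estimation of a quadratic functional. J. Complexity, 1990.

[10] S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, N. Le Roux. Reducing the variance in online optimization by transporting past gradients. NeurIPS, 2019.

[11] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[12] S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. Dokl. Akad. Nauk SSSR, 1963.

[13] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections, 2008.

[14] E. Cyffers, M. S. Pydi, J. Atif, O. Cappé. Optimal classification under performative distribution shift. NeurIPS, 2024.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

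[16] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.

[17] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.

## Appendix A. Proof of Proposition 1 (Gradient-Estimation Error Bound)

Order all draws chronologically, counting a probe as one draw. Define $\bar J_{t,i}$ and $\bar g_{t,i}$ by replacing each draw in $\hat J_{t,i}$ and $\hat g_{t,i}$ by its conditional mean given the earlier draws.

**Lemma 1.** *Almost surely, $\|\bar J_{t,i}-J(\theta_t)\|\le Lr_i^2$ and $\|\bar g_{t,i}-g(\theta_t)\|\le L\eta/\omega_i$. Moreover, $\bar g_{t,0}=g(\theta_t)$.*

*Proof.* We omit the index $i$. By the divergence theorem, $\mathbb EP(x,r)$ is the average of $J$ over the ball of radius $r$ around $x$. By symmetry and Taylor's theorem, it is within $Lr^2/2$ of $J(x)$.

We have $\theta_t=(1-\gamma)\theta_{t-1}+\gamma x_t$ and $\|x_t-\theta_{t-1}\|\le r$. Expanding around $\theta_t$ gives
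$$\|(1-\gamma)J(\theta_{t-1})+\gamma J(x_t)-J(\theta_t)\|\le L\gamma r^2/2.$$
Hence
$$\|\bar J_t-J(\theta_t)\|\le(1-\gamma)\|\bar J_{t-1}-J(\theta_{t-1})\|+\gamma Lr^2.$$
Similarly,
$$\|\bar g_t-g(\theta_t)\|\le(1-\omega)\big(\|\bar g_{t-1}-g(\theta_{t-1})\|+L\eta\big).$$
The claims follow by induction on $t$. ∎

**Lemma 2.** *If $j\in\{i,i+1\}$ and $j\le S$, then $\mathbb E\|\hat J_{t,i}^\top\hat g_{t,j}-\bar J_{t,i}^\top\bar g_{t,j}\|^2\le C\eta^2$.*

*Proof.* Put $r=r_i$, $\bar J=\bar J_{t,i}$ and $\bar g=\bar g_{t,j}$. Write
$$\Xi:=\hat J_{t,i}-\bar J=\sum_sp_sX_s,\qquad \zeta:=\hat g_{t,j}-\bar g=\sum_sq_s\xi_s .$$
Here $X_s$ and $\xi_s$ are conditionally centered draws, and the two sums use disjoint sets of draws. Each family of weights is deterministic, nonnegative and sums to one. Moreover,
$$p_s\le p:=\frac{\eta}{rb},\qquad q_s\le q:=\frac{\omega_j}b.$$
The quantity to be bounded is $\Xi^\top\zeta+\Xi^\top\bar g+\bar J^\top\zeta$.

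Fix unit vectors $a\in\mathbb R^m$ and $e\in\mathbb R^n$. Given the direction $u$ of a probe, the $k$-th absolute moment of $a^\top(\mathsf B(z^+)-\mathsf B(z^-))$ is at most $k!(4L)^k$. Also $\mathbb E|u^\top e|^k\le1/n$ for $k\ge2$. Conditionally on the past, therefore,
$$\mathbb E\|X_s^\top a\|^2\le\frac{Cn^2}{r^2},\qquad \mathbb E|a^\top X_se|^k\le\frac{k!}n\Big(\frac{4Ln}r\Big)^k,\qquad \mathbb E\,\xi_s\xi_s^\top\preceq2L^2I_m.\tag{5}$$
It follows that the chronological partial sums satisfy
$$\mathbb E\|\Xi_s\|_F^2\le Cp\,mn^2/r^2,\qquad \mathbb E\|\zeta_s\|^2\le Cq\,m.\tag{6}$$

*Product of the noises.* Each draw changes at most one factor, so $\Xi_s^\top\zeta_s$ is a martingale. By (5) and (6),
$$\mathbb E\|\Xi^\top\zeta\|^2=\sum_sp_s^2\,\mathbb E\|X_s^\top\zeta_{s-1}\|^2+\sum_sq_s^2\,\mathbb E\|\Xi_{s-1}^\top\xi_s\|^2\le\frac{Cpq\,mn^2}{r^2}=\frac{Cmn^2\eta}{b^2}\cdot\frac{\omega_j}{r_i^3}.$$
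For $j=0$ we have $\omega_0/r_0^3=\eta^{-1/2}$. For $j\ge1$ we have $\omega_j/r_i^3\le1/r_i\le\eta^{-1/2}$. Since $b^2\ge mn^2\eta^{-3/2}$, the right side is at most $C\eta^2$.

*Mixed terms.* The factors $\bar g$ and $\bar J$ depend on the noise through the trajectory, so we use uniform bounds.

Suppose scalar martingale differences $Z_s$ have conditional $k$-th absolute moments at most $k!VB^{k-2}$ for $k\ge2$. Expanding the exponential gives
$$\mathbb E\exp\Big(\lambda\sum_sp_sZ_s\Big)\le\exp(2\lambda^2Vp)\qquad\text{for }|\lambda|\le\frac1{2Bp}.$$
By a union bound, for $\Lambda\ge1$ the largest absolute value among $e^{C\Lambda}$ such sums has second moment at most
$$C(Vp\Lambda+B^2p^2\Lambda^2).\tag{7}$$

The vector $\bar g$ is an average of values of $g$ on $\Theta$, and $\bar J$ is an average of values of $J$ on $\Theta^+$. All points involved lie within $T\eta+1\le C/\eta$ of $\theta_0$. Take $m^{-1/2}$-nets of these two bounded regions and a $\frac12$-net of $\mathbb S^{n-1}$. Their sizes are at most $e^{C\Lambda}$, where $\Lambda=n\log(m/\eta)$.

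Apply (7) on the nets, and bound the discretization errors by (6) and Lipschitz continuity. Using $np\Lambda\le1$, $r^3\ge\eta^{3/2}$ and $b\ge n\Lambda\eta^{-5/2}$, we obtain
$$\mathbb E\|\Xi^\top\bar g\|^2\le\frac C{r^2}\big(np\Lambda+n^2p^2\Lambda^2+pn^2\big)\le\frac{Cn\Lambda\eta}{r^3b}\le C\eta^2,$$
$$\mathbb E\|\bar J^\top\zeta\|^2\le C(q\Lambda+q^2\Lambda^2+q)\le C\Lambda/b\le C\eta^2 .\qquad∎$$

*Proof of Proposition 1.* Omit the index $t$, and write $J=J(\theta_t)$ and $g=g(\theta_t)$. Since $\bar g_0=g$, telescoping gives
$$\bar J_0^\top\bar g_0+\sum_{i=1}^S(\bar J_i-\bar J_{i-1})^\top\bar g_i-J^\top g=(\bar J_S-J)^\top g+\sum_{i=1}^S(\bar J_i-\bar J_{i-1})^\top(\bar g_i-g).$$
By Lemma 1, the first term has norm at most $4L^2\eta$. Each summand has norm at most $5Lr_i^2\cdot L\eta/r_i^2=5L^2\eta$.

Lemma 2 applies to each of the $2S+1$ products in (4). The mean squared error of $\widehat{\nabla_1\mathcal L}_t$ is at most $L^2n/b\le L^2\eta^2$. Minkowski's inequality now gives $(\mathbb Ee_t^2)^{1/2}\le C(S+1)\eta$. ∎

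## Appendix B. Proof of Proposition 2 (Gradient-Mapping Bound)

The optimality condition of the projection gives $\widehat{\nabla\mathcal L}_t^\top\hat{\mathcal G}_t\ge\|\hat{\mathcal G}_t\|^2$. By smoothness and the inequality $\min\{x^2/L,\eta x\}\ge\eta x-L\eta^2/4$,
$$\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le-\min\Big\{\frac{\|\hat{\mathcal G}_t\|^2}L,\ \eta\|\hat{\mathcal G}_t\|\Big\}+\eta e_t+\frac{L\eta^2}2\le-\eta\|\hat{\mathcal G}_t\|+\eta e_t+L\eta^2 .$$
Let $\bar e=T^{-1}\sum_te_t$. Summing over $t$ yields $T^{-1}\sum_t\|\hat{\mathcal G}_t\|\le2L\eta+\bar e$.

Each of the $T/2$ smallest values is at most twice this average. Since projections are nonexpansive, every retained iterate satisfies
$$\|\mathcal G(\theta_t)\|^2\le(4L\eta+2\bar e+e_t)^2\le64L^2\eta^2+16\bar e^2+2e_t^2 .$$
Average over the retained iterates, use $\bar e^2\le T^{-1}\sum_te_t^2$, and take expectations. ∎

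## Appendix C. Proof of Proposition 3 (Construction of the Hard Instances)

### C.1 Construction

**Nodes and blocks.** The nodes are the binary words $\nu$ of length $|\nu|\le H$. The root is $\varnothing$, and the children of $\nu$ are $\nu0$ and $\nu1$. Put $\Delta_l=2^{-l}$ and $w_l=\min\{1,\Delta_l/h^2\}$. For $0\le l\le H$,
$$w_l\ge h,\qquad \Delta_l/w_l\ge h^2,\qquad \Delta_l\le w_l^3,\qquad w_{l+1}\ge w_l/2.\tag{8}$$

Split $\theta$ into $2H+1$ blocks of dimension $d$. One block belongs to the root. At each depth $l\ge1$, all left children share one block and all right children share another. Write $x_\nu$ for the block of $\nu$. Let $\Theta$ be the product of the balls $\|x_\nu\|\le w_{|\nu|}$, one for each block, and a unit ball for any unused coordinates.

Fix a smooth radial cutoff $\chi:\mathbb R^d\to\mathbb R^d$ that is the identity on the unit ball and satisfies $\|\chi\|\le2$. Its first three derivatives can be bounded by absolute constants. Each node has a *key* $v_\nu\in\mathbb R^d$, and we set
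$$y_\nu(\theta)=v_\nu^\top\chi(x_\nu/w_{|\nu|}).$$

**Reward.** Fix a smooth function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\sigma'>0$ on $(0,1)$. Define
$$\sigma_k(y)=\sigma(y-k),\qquad \phi(y)=\sigma\Big(\frac{y-1}6\Big),\qquad \Phi(y)=\sigma\Big(\frac{y+12}{19}\Big).$$
Then $\phi'\ge c$ on $[2,6]$ and $\Phi'\ge c$ on $[-11,6]$.

For a leaf, set $R_\nu=\Delta_H\Phi(y_\nu)$. For a node of depth $l<H$, set
$$Q_\nu=R_{\nu0}+\sigma_5(y_{\nu0})R_{\nu1}+\Delta_l\,\sigma_5(y_{\nu1})\Phi(y_\nu),$$
$$R_\nu=\Delta_l\,\phi(y_\nu)+2(H-l)\Delta_l\,\sigma_2(y_\nu)+(1-\sigma_2(y_\nu))\,Q_\nu .$$
Induction gives $0\le Q_\nu\le2(H-l)\Delta_l$ and $0\le R_\nu\le(2(H-l)+1)\Delta_l$. Consequently, each $R_\nu$ is nondecreasing in every $y$-variable when these are treated as independent variables. Write $R=R_\varnothing$.

**Direction.** An *epoch* is a node $\mu$ of depth $2H/3$. There are $h^{-2}$ epochs, each with $h^{-1}$ leaves below it. Writing $\preceq$ for the prefix relation, let
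$$\Gamma_\mu=\prod_{\lambda0\preceq\mu}\big(1-\sigma_3(y_{\lambda0})\big)\prod_{\lambda1\preceq\mu}\sigma_4(y_{\lambda0}).$$
Since $(1-\sigma_3)\sigma_4=0$, at most one $\Gamma_\mu$ is nonzero at any point.

We use two versions of a vector $U(\theta)\in\mathbb R^m$. The *fixed* version is the first basis vector, $U=\mathbf e_1$. The *rotating* version uses vectors $u_\mu\perp\mathbf e_1$:
$$U=\cos\Big(\frac\pi2\sum_\mu\Gamma_\mu\Big)\mathbf e_1+\sum_\mu\sin\Big(\frac\pi2\Gamma_\mu\Big)u_\mu .$$
Finally, let $\kappa=H^{-C_0}$ for a large absolute constant $C_0$, and define
$$f=\kappa^2\Big(2-\frac R{2H+1}\Big),\qquad \beta=\sqrt f\;U.$$

The mapping is *regular* if $9\le\|v_\nu\|\le11$ for all $\nu$ and, in the rotating version, $\big|\|u_\mu\|^2-1\big|\le h^{5/2}$ for all $\mu$. A point is *unfinished* if $y_\varnothing<6$.

### C.2 Local structure

At a given point, define *open* nodes recursively:

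- The root is open if $y_\varnothing\le3$.
- The node $\nu0$ is open if $\nu$ is open and $y_{\nu0}\le3$.
- The node $\nu1$ is open if $\nu$ is open, $y_{\nu0}\ge5$ and $y_{\nu1}\le3$.

Number the nodes $1,\dots,K$ in post-order: left subtree, right subtree, parent. The root has number $K=2^{H+1}-1$. Let $\beta^{[j]}$ be the mapping with the keys $v_{j+1},\dots,v_K$ replaced by zero.

**Lemma 3.**

1. *At most one node of each depth is open. Locally, $R$ depends only on the variables of the root and of the children of open nodes, hence on at most one variable per block.*
2. *In the rotating version, $U=u_\mu$ whenever the epoch $\mu$ is open.*
3. *If $y_i(\theta)\le1$ for all $i\ge j$, then $\beta(\theta)=\beta^{[j]}(\theta)$.*

*Proof.* (1) Two siblings cannot both be open. Consider a non-open node that is the root or a child of an open node. If its variable exceeds $3$, its reward is locally independent of its descendants. Otherwise it is a right child whose sibling's variable is below $5$, so its reward has coefficient zero locally.

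(2) Every factor of $\Gamma_\mu$ equals one.

(3) The functions $\sigma_2,\dots,\sigma_5$ and $\phi$ vanish on $(-\infty,1]$. It remains to consider the terms $\Phi(y_i)$ with $i>j$. Each is multiplied by $\sigma_5(y_{i-1})=0$. Indeed, the predecessor of an internal node $\nu$ is $\nu1$, and the predecessor of a leaf $\lambda10\cdots0$ is $\lambda0$. ∎

### C.3 Proof of Proposition 3

*Derivative bounds.* Expand the recursion along the open nodes. Locally, $R$ is a sum of $O(H)$ terms. A term from depth $l$ has coefficient at most $2H\Delta_l$ and $O(H)$ factors. Each factor is a fixed smooth $[0,1]$-valued function of one variable of depth at most $l+1$. By (8), for $1\le k\le3$,
$$\|D^kR\|\le CH^{2+k}\max_l\Delta_lw_l^{-k}\le CH^5 .$$

The functions $\Gamma_\mu$ involve only depths with $w_l=1$. All derivatives of $\Gamma_\mu$ vanish wherever $\Gamma_\mu=0$, so at most one epoch contributes at each point. Hence $\|D^kU\|\le CH^3$ for $k\le3$. Since $f/\kappa^2\in[1,2]$, a large enough $C_0$ ensures (2).

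*A descent direction.* Let $\theta\in\Theta$ be unfinished. All its variables lie in $[-11,11]$. Start at the root and repeat the following rule at the current node $\nu$:

- If $\nu$ is a leaf or $y_\nu\ge2$, stop.
- Otherwise, if $y_{\nu0}<6$, move to $\nu0$.
- Otherwise, if $y_{\nu1}<6$, move to $\nu1$.
- Otherwise, stop.

At the final node $\nu$ we have $y_\nu<6$, all proper ancestors are open, and $R_\nu$ enters $R$ with coefficient one. We claim that $\partial R/\partial y_\nu\ge c\Delta_{|\nu|}$. For a leaf, this comes from $\Phi'$. For an internal node with $y_\nu\ge2$, it comes from $\phi'$. In the last case it comes from $\Phi'$, because $\sigma_2(y_\nu)=0$ and $\sigma_5(y_{\nu1})=1$. All other contributions are nonnegative.

Let $x=x_\nu$ and $w=w_{|\nu|}$, and let $q$ be the gradient of $f$ in this block. By Lemma 3(1) and (8), $q$ is a negative multiple of $v_\nu$ with $\|q\|\ge c\kappa^2h^2/H$. The feasible point $x'=wv_\nu/\|v_\nu\|$ satisfies
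$$q^\top(x-x')=\|q\|\,w\,(1-y_\nu/\|v_\nu\|)\ge\|q\|w/3 .$$

The projection onto $\Theta$ acts blockwise. Let $\mathcal G_f$ be this block of the gradient mapping of $f$. The projection inequality $(q-\mathcal G_f)^\top(x-\alpha\mathcal G_f-x')\le0$ and $\alpha\le1$ imply
$$q^\top(x-x')\le\|\mathcal G_f\|(2w+\|q\|).$$
Therefore $\|\mathcal G_f\|\ge\frac19\min\{\|q\|,w\}\ge c\kappa^2h^2/H$.

Finally, $\mathcal L=m+f\|U\|^2$. In the fixed version $\|U\|=1$. In the rotating version,
$$\|U\|^2-1=\sum_\mu(\|u_\mu\|^2-1)\sin^2(\pi\Gamma_\mu/2),$$
so $\|\nabla\mathcal L-\nabla f\|\le\kappa^2H^Ch^{5/2}$. For large $H$ this is negligible compared with $\kappa^2h^2/H$. Nonexpansiveness of the projection completes the proof. ∎

## Appendix D. Proof of Proposition 4 (Information Bound)

### D.1 Two lemmas

Let $v\sim\mathcal N(0,100I_d/d)$, and let data $Y$ have density $p(Y\mid v)$. Write $\mathcal I:=\mathbb E\|\nabla_v\log p(Y\mid v)\|^2$.

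**Lemma 4.** *Let $\chi_1,\dots,\chi_M$ be functions of $Y$ with norms at most $2$, and suppose $\log M\le d/1600$. Then*
$$\Pr\Big(\max_tv^\top\chi_t>1\Big)\le C\Big(\frac1d+\frac{\mathcal I}{d^2}\Big).$$

*Proof.* The Gaussian logarithmic Sobolev inequality [17] states that, for $\varpi=\mathcal N(0,\tau^2I_d)$,
$$\mathrm{KL}(\varrho\,\|\,\varpi)\le\frac{\tau^2}2\,\mathbb E_\varrho\Big\|\nabla\log\frac{d\varrho}{d\varpi}\Big\|^2.$$
Applying it to the posterior of $v$ and averaging shows that the mutual information of $v$ and $Y$ is at most $50\mathcal I/d$.

If $v$ and $Y$ were independent, the event would have probability at most $Me^{-d/800}\le e^{-d/1600}$. By data processing for the indicator of the event, its actual probability is at most $(50\mathcal I/d+\log2)/(d/1600)$. ∎

The next lemma shows that an amplitude carries little information while its direction is unknown.

**Lemma 5.** *Let $u\sim\mathcal N(\bar u,sI_k)$ be independent of $v$, with $ks\le1$ and $Ms\le1$. Suppose*
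$$Y_t=a_t(v)\,u+\xi_t\qquad(t=1,\dots,M),$$
*with independent noises $\xi_t\sim\mathcal N(0,I_k)$. Here each smooth function $a_t$ is determined by $Y_1,\dots,Y_{t-1}$ and satisfies $|a_t|\le1$ and $\|\nabla a_t\|\le\delta$. Then*
$$\mathcal I\le CM\delta^2\rho,\qquad \rho:=\|\bar u\|^2+Ms.$$

*Proof.* Given $v$ and $Y_{<t}$, the vector $u$ has law $\mathcal N(\hat u_t,s_tI_k)$, where
$$s_t=\Big(\frac1s+\sum_{i<t}a_i^2\Big)^{-1},\qquad \hat u_t=s_t\Big(\frac{\bar u}s+\sum_{i<t}a_iY_i\Big).$$
Thus $Y_t$ has conditional law $\mathcal N(a_t\hat u_t,\varsigma_tI_k)$ with $\varsigma_t=1+a_t^2s_t\ge1$. The conditional scores are martingale differences. Hence, with derivatives taken in $v$ at fixed data,
$$\mathcal I\le\sum_t\mathbb E\Big[\|\nabla(a_t\hat u_t)\|_F^2+\frac k2\|\nabla\varsigma_t\|^2\Big].\tag{9}$$

The law of total variance gives
$$\mathbb E\|\hat u_t\|^2=\|\bar u\|^2+k\,\mathbb E(s-s_t)\le\|\bar u\|^2+ks^2M\le\rho.$$
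Differentiating $\hat u_t$ and then substituting $Y_i=a_iu+\xi_i$ gives
$$\nabla\hat u_t=s_t\sum_{i<t}\big(\xi_i+a_i(u-2\hat u_t)\big)\nabla a_i^\top .$$
The terms $\xi_i\nabla a_i^\top$ are martingale differences, and $\mathbb E\|u\|^2\le\rho+1$. Therefore
$$\mathbb E\|\nabla\hat u_t\|_F^2\le Cs^2\delta^2\big(kM+M^2(\rho+1)\big)\le C\delta^2\rho.$$
Finally, $\|\nabla\varsigma_t\|\le2s\delta+2s^2M\delta\le4s\delta$, so $k\|\nabla\varsigma_t\|^2\le16\delta^2\rho$. Substituting these bounds into (9) proves the lemma. ∎

### D.2 The prior and an ideal process

Put $k=m-1$. Draw the keys independently from $\mathcal N(0,100I_d/d)$. We distinguish three cases, where $c_0$ is a small absolute constant.

| Case | Version of $U$ | Window $M$ |
|---|---|---|
| (a) data observed, $k\ge d^2h^{-7}$ | rotating, with independent $u_\mu\sim\mathcal N(0,I_k/k)$ | $\lfloor c_0d\sqrt k\,h^{-5/2}\rfloor$ |
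| (b) data observed, $k<d^2h^{-7}$ | fixed | $\lfloor c_0d^2h^{-6}\rfloor$ |
| (c) loss values only | fixed | $\lfloor c_0md^2h^{-6}\rfloor$ |

In each case, $N=\lfloor Mh^{-3}/4\rfloor$ is at least the budget in the proposition once $c$ is small. Taking the constant in the hypothesis on $d$ large ensures
$$\log M\le d/1600,\qquad (N+1)Ke^{-d/800}\le1/8.$$

The mapping is regular with probability at least $7/8$. Indeed, the condition on the keys fails with probability at most $2Ke^{-cd}$. In case (a), Chebyshev's inequality bounds the failure probability for the $u_\mu$ by $h^{-2}\cdot2/(kh^5)\le2/d^2$.

Condition on the random seed of the algorithm. Regard its output as the query $\theta_{N+1}$, repeated at all later times.

Define an *ideal process* with a pointer starting at $j_0=1$. At time $t$, set $j_t=j_{t-1}+1$ if $j_{t-1}<K$ and $y_{j_{t-1}}(\theta_t)>1$. Otherwise set $j_t=j_{t-1}$. The answer is $z_t=\beta^{[j_t]}(\theta_t)+\xi_t$, or its squared norm in case (c).

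Say that a *skip* occurs at time $t$ if $y_i(\theta_t)>1$ for some $i>j_{t-1}$. Given the history, the keys beyond the pointer still have their prior law. So a skip occurs by time $N+1$ with probability at most $(N+1)Ke^{-d/800}\le1/8$.

Without a skip, Lemma 3(3) shows that the ideal and real processes coincide. If in addition $j_N<K$, then $y_\varnothing(\theta_{N+1})\le1$, and the output is unfinished. It therefore suffices to prove that, in the ideal process,
$$\Pr(j_N=K)\le1/4.\tag{10}$$
Indeed, the mapping is then regular and the output unfinished with probability at least $1/2$. Averaging over the seed and the prior yields the required mapping.

For $j\ge2$, let $\tau_j$ be the first time $t$ with $j_t=j$. Call a leaf $j\ge2$ *fast* if $\tau_{j+1}\le N$ and $\tau_{j+1}-\tau_j\le M$. If $j_N=K$, at most $N/M\le h^{-3}/4$ of these leaves are not fast, so at least $h^{-3}/2$ are fast. By Markov's inequality,
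$$\Pr(j_N=K)\le2h^3\sum_{\text{leaves }j\ge2}\Pr(j\text{ is fast}).\tag{11}$$

### D.3 The cost of one leaf

Fix a leaf $j\ge2$. On the event $\tau_j\le N$, condition on $\tau_j$, the keys $v_1,\dots,v_{j-1}$, and the answers before time $\tau_j$. The key $v_j$ still has its prior law.

Consider the auxiliary experiment that answers the $M$ queries starting at time $\tau_j$ from $\beta^{[j]}$. It agrees with the ideal process until the pointer advances. Hence, if $j$ is fast, one of its queries $\theta_{\tau_j+1},\dots,\theta_{\tau_j+M}$ has $y_j>1$. We apply Lemma 4 to this experiment.

The variable $y_j$ appears only in $R_j$ and in the function $Q$ of its parent. Thus $|\partial R/\partial y_j|\le C\Delta_H=Ch^3$, and
$$\|\nabla_{v_j}f\|+\|\nabla_{v_j}\sqrt f\|\le Ch^3.\tag{12}$$

**Case (b).** By (12), $\mathcal I\le CMh^6\le Cc_0d^2$.

**Case (c).** Each answer has the noncentral chi-square density $p_{m,\lambda}$ with $\lambda=f\le1$. Its representation as a Poisson mixture gives
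$$\partial_\lambda p_{m,\lambda}=\tfrac12(p_{m+2,\lambda}-p_{m,\lambda}),\qquad p_{m+2,\lambda}(x)\le\frac xm\,p_{m,\lambda}(x).$$
The Fisher information in $\lambda$ is therefore
$$\frac14\Big(\int\frac{p_{m+2,\lambda}^2}{p_{m,\lambda}}-1\Big)\le\frac14\Big(\frac{m+2+\lambda}m-1\Big)\le\frac1m .$$
So $\mathcal I\le CMh^6/m\le Cc_0d^2$.

In both cases, Lemma 4 and (11) give $\Pr(j_N=K)\le C(1/d+c_0)$. This proves (10) for small $c_0$ and large $d$.

**Case (a).** Let $a_{\mu,t}$ be the coefficient of $u_\mu$ in the mean of the $t$-th ideal answer. At each time at most one such coefficient is nonzero, and it is at most one. Given all keys and the first $t$ answers, the vectors $u_\mu$ are therefore independent, with laws $\mathcal N(\hat u_{\mu,t},s_{\mu,t}I_k)$, where
$$s_{\mu,t}^{-1}=k+\sum_{i\le t}a_{\mu,i}^2.$$
Each $\hat u_{\mu,t}$ is a martingale in $t$, and
$$\sum_\mu\mathbb E\|\hat u_{\mu,N}\|^2=\sum_\mu\mathbb E(1-ks_{\mu,N})\le\frac1k\sum_\mu\sum_{i\le N}\mathbb Ea_{\mu,i}^2\le\frac Nk.\tag{13}$$

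Let $\mu$ be the epoch above $j$. The posterior at time $\tau_j-1$ involves only keys before $j$. Under our conditioning, $u_\mu$ is therefore independent of $v_j$ and Gaussian, with mean $\bar u=\hat u_{\mu,\tau_j-1}$ and variance $s\le1/k$ per coordinate. Condition further on the other vectors $u_{\mu'}$ and on the first coordinates of the future noises.

Whether the parent of $j$ is open at a query does not depend on $v_j$. If it is open, the mean of the answer is $\sqrt f\,u_\mu$, by Lemma 3(2). If it is not, the mean does not depend on $v_j$, by Lemma 3(1) and because $U$ involves no leaf keys.

After subtracting known vectors and dropping the first coordinate, the auxiliary answers thus have the form in Lemma 5, with $\delta=Ch^3$ by (12). Also $M\le k$, so $Ms\le1$. Lemmas 4 and 5 bound the conditional probability that $j$ is fast by
$$\frac Cd+\frac{CMh^6}{d^2}\Big(\|\hat u_{\mu,\tau_j-1}\|^2+\frac Mk\Big).$$

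Each query is determined by the earlier answers, so $\tau_j-1$ is a stopping time for the martingale $\hat u_{\mu,t}$. Optional stopping gives
$$\mathbb E\big[\|\hat u_{\mu,\tau_j-1}\|^2;\ \tau_j\le N\big]\le\mathbb E\|\hat u_{\mu,N}\|^2.$$
Each epoch has $h^{-1}$ leaves. Combining (11) and (13) with $N\le Mh^{-3}$, we obtain
$$\Pr(j_N=K)\le\frac Cd+\frac{CMh^6}{d^2}\Big(\frac{h^2N}k+\frac Mk\Big)\le\frac Cd+\frac{CM^2h^5}{d^2k}\le C\Big(\frac1d+c_0^2\Big).$$
For small $c_0$ and large $d$, this proves (10) and completes the proof. ∎
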